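\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\title{\scshape Strict strategy-proofness with\\ multi-dimensional types and income effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escudé and Sinander (2020) showed that with one-dimensional types and quasi-linear single-crossing preferences, a uniformly small change to a strategy-proof mechanism makes truth-telling strictly dominant. I extend this to many dimensions and to income effects, without using lotteries. I assume that types and allocations have equal dimension, that payments are bounded, and that preferences are smooth and satisfy twist, convexity and single-crossing conditions. One correction, the same for all mechanisms, moves outcomes by $O(\kappa)$ and makes a lie cost at least $\kappa$ times its squared size. It meets individual constraints exactly, and joint constraints up to $O(\kappa)$. A joint constraint given by a convex body can be met exactly by a nearby strict mechanism if types are one-dimensional or preferences nearly additive, but not in general. Without single-crossing, uniform approximation can fail even for a posted price on a bundle of three goods.
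\end{abstract}

\section{Introduction}

Strategy-proofness ensures that no agent gains by lying, but it allows many lies to be costless. Such lies can support unwanted equilibria, as in the second-price auction. \emph{Strict} strategy-proofness rules them out: each false report leaves an agent worse off, whatever the others do.

Escudé and Sinander (2020, Proposition 1) proved that the stronger property costs almost nothing when types are one-dimensional and preferences are quasi-linear and single-crossing. Incentive-compatibility then amounts to monotonicity, so one may average the given allocation rule with a strictly increasing one.

With several goods and non-linear preferences, averaging breaks down. An average of implementable allocation rules need not be implementable, and the same is true of indirect utility functions (Figalli, Kim and McCann, 2011). Smoothing does not help either, since allocation rules jump, and a uniformly small change must leave every large jump exactly where it is.

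In this paper, I show that strictness is nevertheless cheap. The setting (§\ref{sec:env}) has types and allocations of any common dimension and smooth preferences, which may display income effects. They satisfy the twist and convexity conditions usual in multi-dimensional screening, and a single-crossing condition: the types who prefer one outcome to another form a convex set when labelled by their marginal rates of substitution at the first outcome. Theorem~\ref{thm} (§\ref{sec:main}) supplies a correction that makes every strategy-proof mechanism with a given bound on payments strict. It sees only an agent's report and her original outcome, it raises every type's payoff, and its size is of the best possible order.

The correction may slightly violate constraints that link different agents. In §\ref{sec:joint}, I obtain exact feasibility for non-degenerate convex constraints in two cases: one-dimensional types with uniquely determined payments, and nearly additive preferences. The first case contains Escudé and Sinander's proposition. In §\ref{sec:limits}, I show that single-crossing cannot be deleted from the theorem, even for an agent whose payoff is a sum over three goods, each satisfying all of their assumptions.

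\section{Environment}\label{sec:env}

Each of $n$ agents receives an outcome $y^i=(x^i,p^i)\in Y^i:=A^i\times\R$, made up of an allocation and a payment. The set $A^i\subseteq\R^d$ is compact with non-empty interior. Agent $i$ privately knows her type $t^i\in T^i\subseteq\R^d$, where $T^i$ is a convex body (compact and convex with non-empty interior). Her payoff $u^i(y^i,t^i)$ is continuous, and as a function of $p^i$ it is strictly decreasing and onto $\R$. Constraints across agents are deferred to §\ref{sec:joint}.

A mechanism $f=(X,P)$ maps type profiles into $\prod_iY^i$. It is \emph{$B$-bounded} iff $|P^i|\le B$ for all $i$, and \emph{bounded} iff this holds for some $B$. The loss from reporting $r^i\neq t^i$ is
\[
u^i\big(f^i(t^i,t^{-i}),t^i\big)-u^i\big(f^i(r^i,t^{-i}),t^i\big).
\]
Call $f$ \emph{weakly} strategy-proof iff all losses are non-negative, \emph{strictly} so iff they are positive, and \emph{$\kappa$-strongly} so iff they are at least $\kappa|t^i-r^i|^2$.

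When discussing one agent, I drop the index $i$ and write $Y_B:=A\times[-B,B]$. Call $u$ \emph{smooth} iff it is $C^3$ on a neighbourhood of $Y\times T$ and $u_p<0$. (Subscripted variables denote derivatives.) For smooth $u$, let
\[
m(y,t):=-u_x(y,t)/u_p(y,t)\quad\text{and}\quad J(y,t):=\big(u(y,t),u_t(y,t)\big).
\]
Thus $m$ is the vector of marginal rates of substitution. The theorem uses three conditions.
\begin{description}
\item[(T) Twist.] $u$ is smooth. For each $y\in Y$, $m(y,\cdot)$ is injective on $T$ with invertible derivative. For each $t\in T$, $J(\cdot,t)$ is injective on $Y$.
\item[(C) Convexity.] For all $v\in\R$ and $t\in T$, the set
\[
Q(v,t):=\{u_t(y,t):y\in Y,\ u(y,t)=v\}
\]
is convex.
\item[(SC) Single-crossing.] For all $y,z\in Y$, the set
\[
\{m(y,t):t\in T,\ u(y,t)\ge u(z,t)\}
\]
is convex.
\end{description}

\begin{remark}
If $d=1$, $A$ is an interval and $u$ is smooth, then all three conditions follow from the Spence--Mirrlees inequality $m_t>0$. Indeed, $u_t$ then increases along type $t$'s indifference curves at the rate $-u_pm_t$.
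\end{remark}

\begin{remark}\label{rem:mtw}
Let $u=g(x,t)-p$. Then (SC) says that $g(x',t)-g(x,t)$ is a \emph{quasi-convex} function of $g_x(x,t)$, on a convex domain. For $C^4$ payoffs, and given the twist and domain-convexity conditions, this is the weak form of the condition of Ma, Trudinger and Wang (2005); see Loeper (2009) and Kim and McCann (2010). Indirect utilities can always be averaged only if the same function is \emph{convex} (Figalli, Kim and McCann, 2011). For instance, $g=\log(1+x\cdot t)$ with $A=T=[0,1]^d$ satisfies (T), (C) and (SC), but not the stronger requirement.
\end{remark}

Suppose that we wish to raise the payoff of type $t$ from $v$ to $v+\delta w(v,t)$, for a small $\delta>0$. The first-order condition for truth-telling dictates how outcomes must move. If $m_t$ is invertible, then so is $J_y$.\footnote{A vector $(a,b)$ in the kernel of $J_y$ has $b=m\cdot a$, and then $u_pm_t^{\top}a=0$.} For an outcome $y$ and a report $r$, there is therefore a unique $\xi(y,r)\in\R^{d+1}$ such that
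\[
H(t):=w\big(u(y,t),t\big)-u_y(y,t)\cdot\xi(y,r)
\]
vanishes, together with its gradient, at $t=r$. The following lemma says when a move in this direction creates strict incentives.

\begin{lemma}\label{lem:corr}
Let $u$ be smooth with $m_t$ invertible on $Y_B\times T$, and let $w$ be $C^2$. Suppose there is a $c>0$ such that $H(t)\ge c|t-r|^2$ for all $y\in Y_B$ and $r,t\in T$. Then for all small $\delta>0$, there is a continuous $F_\delta:Y_B\times T\to\R^{d+1}$ such that
\begin{enumerate}
\item[(a)] $F_\delta(y,r)=y+\delta\xi(y,r)+o(\delta)$, uniformly in $(y,r)$;
\item[(b)] $u(F_\delta(y,r),t)$ and $u(y,t)+\delta w(u(y,t),t)$ have the same value and the same $t$-gradient at $t=r$;
\item[(c)] if $y,y'\in Y_B$ and $u(y',t)\ge u(y,t)$, then for every $r\in T$,
\[
u\big(F_\delta(y',t),t\big)-u\big(F_\delta(y,r),t\big)\ge\tfrac12c\delta|t-r|^2 .
\]
\end{enumerate}
\end{lemma}

All lemmata are proved in the appendix. Note that $F_\delta$ might take values just outside $Y$; each application must exclude this.

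\section{Strictness is cheap in every dimension}\label{sec:main}

\begin{theorem}\label{thm}
Let each agent satisfy (T), (C) and (SC), and fix $B>0$. There is a constant $C$ such that for all small $\kappa>0$, there are continuous maps $F^i:Y^i_B\times T^i\to Y^i$ with the following properties.
\begin{enumerate}
\item[(i)] $|F^i(y,r)-y|\le C\kappa$ and $u^i(F^i(y,r),r)>u^i(y,r)$ for all $(y,r)$.
\item[(ii)] For every $B$-bounded weakly strategy-proof mechanism $f$, the mechanism $\tilde f^i(t):=F^i(f^i(t),t^i)$ is $\kappa$-strongly, hence strictly, strategy-proof.
\end{enumerate}
\end{theorem}

No continuity is asked of $f$. Since payoffs rise, all participation constraints are preserved, including type-dependent ones. The order $\kappa$ cannot be improved: in a mechanism uniformly $\eps$-close to a constant one, all losses are $O(\eps)$.

The proof applies Lemma~\ref{lem:corr} with $w(v,t)=e^{-Kv}$, once payoffs have been put in suitable units. Roughly, we measure an outcome by the subsidy that would make a fixed, strictly separating menu equally attractive.

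\begin{lemma}\label{lem:units}
Assume (T), and fix $B$. There is a $C^3$ function $W(s,t)$, with $W_s>0$ and $W(\cdot,t)$ onto $\R$, such that the smooth payoff $U$ defined by $W(U(y,t),t)=u(y,t)$ has the following property. For some $S,c>0$, we have $|U|\le S$ on $Y_B\times T$, and there is a continuous $z:[-S-1,S+1]\times T\to\operatorname{int}Y$ with
\[
U(z(s,r),r)=s,\quad U_t(z(s,r),r)=0,\quad U(z(s,r),t)\le s-c|t-r|^2
\]
for all $(s,r)$ in its domain and all $t\in T$.
\end{lemma}

Single-crossing enters by linking a discrete change of outcome to a marginal one.

\begin{lemma}\label{lem:sc}
Assume (T) and (SC), and let $y,z\in Y$ and $r\in T$ satisfy $u(y,r)=u(z,r)$. Put $h(t):=u(z,t)-u(y,t)$ and $\ell(t):=u_y(y,t)\cdot\zeta$, with $\zeta$ chosen so that $\ell(r)=0$ and $\nabla\ell(r)=\nabla h(r)$. Then
\begin{enumerate}
\item[(a)] for $t\in T$, $h(t)<0$ implies $\ell(t)<0$;
\item[(b)] for $e\in\R^d$, $\nabla h(r)\cdot e=0$ implies $D^2(h-\ell)(r)[e,e]\ge0$.
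\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix an agent. Replacing $u$ by the $U$ of Lemma~\ref{lem:units} changes neither her preferences nor $m$. On each indifference set of type $t$, $U_t=(u_t-W_t)/W_s$ is an invertible affine function of $u_t$. Hence (T), (C) and (SC) are preserved. On compact sets, a loss in units of $u$ is at least a fixed positive multiple of the loss in units of $U$. So we may assume that $u=U$. Let $w(v,t)=e^{-Kv}$, with $K$ to be chosen.

\medskip\noindent\emph{Step 1: Lemma~\ref{lem:corr} applies for all large $K$.}
Given $(y,r)\in Y_B\times T$, let
\[
v:=u(y,r),\quad \xi_0:=J_y(y,r)^{-1}(1,0),\quad \zeta:=J_y(y,r)^{-1}\big(0,-u_t(y,r)\big),
\]
and define
\begin{align*}
\psi(t)&:=v-u(y,t), & h(t)&:=u(z(v,r),t)-u(y,t),\\
\mu(t)&:=u_y(y,t)\cdot\xi_0, & \ell(t)&:=u_y(y,t)\cdot\zeta .
\end{align*}
None of these functions depends on $K$. They and their first two $t$-derivatives are continuous in $(y,r,t)$. By Lemma~\ref{lem:units}, $\psi$, $h$ and $\ell$ all vanish at $r$ with gradient $-u_t(y,r)$, and
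\begin{equation}\label{eq:gap}
\psi(t)-h(t)\ge c|t-r|^2 .
\end{equation}
Since $\mu(r)=1$ and $\nabla\mu(r)=0$, we have $\mu(t)\le1+C_1|t-r|^2$ for a constant $C_1$. Write $E_K(s):=(e^{Ks}-1)/K$, which is weakly increasing in $K>0$. Matching values and gradients at $r$ gives $\xi=e^{-Kv}(\xi_0+K\zeta)$, so
\begin{equation}\label{eq:H}
e^{Kv}H(t)\ge K\big[E_K(\psi(t))-\ell(t)\big]-C_1|t-r|^2 .
\end{equation}

I claim that for some integer $k\ge1$,
\begin{equation}\label{eq:claim}
E_k(\psi(t))-\ell(t)\ge|t-r|^2/k\quad\text{for all }(y,r,t)\in Y_B\times T\times T.
\end{equation}
If not, then for each $k$ this fails at some $(y_k,r_k,t_k)$, necessarily with $t_k\ne r_k$. Pass to a subsequence along which these points converge to $(y,r,t)$ and $(t_k-r_k)/|t_k-r_k|\to e$. Write $\psi_k,\ell_k$ for the functions belonging to $(y_k,r_k)$, and $\psi,h,\ell$ for those belonging to $(y,r)$. For any fixed $j$ and all $k\ge j$,
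\begin{equation}\label{eq:fail}
E_j(\psi_k(t_k))-\ell_k(t_k)<|t_k-r_k|^2/k .
\end{equation}

Suppose that $t\neq r$. Then \eqref{eq:fail} yields $E_j(\psi(t))\le\ell(t)$ for every $j$. Letting $j\to\infty$ shows that $\psi(t)\le0\le\ell(t)$. But then $h(t)<0$ by \eqref{eq:gap}, contradicting Lemma~\ref{lem:sc}(a).

Suppose instead that $t=r$. Divide \eqref{eq:fail} by $|t_k-r_k|^2$, expand to second order about $r_k$, and let $k\to\infty$:
\[
D^2(\psi-\ell)(r)[e,e]+j\,(\nabla\psi(r)\cdot e)^2\le0\quad\text{for every }j.
\]
Hence $\nabla h(r)\cdot e=\nabla\psi(r)\cdot e=0$ and $D^2(\psi-\ell)(r)[e,e]\le0$. Treating \eqref{eq:gap} at $(y_k,r_k,t_k)$ in the same way gives $D^2(\psi-h)(r)[e,e]\ge2c$. So $D^2(h-\ell)(r)[e,e]\le-2c$, contradicting Lemma~\ref{lem:sc}(b).

This proves \eqref{eq:claim}. For $K>k\max\{1,C_1\}$, \eqref{eq:H} now gives
\[
H(t)\ge e^{-KS}(K/k-C_1)|t-r|^2 ,
\]
so Lemma~\ref{lem:corr} supplies maps $F_\delta$.

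\medskip\noindent\emph{Step 2: for large $K$ and then small $\delta$, $F_\delta$ maps into $Y$.}
Let $p(x,v,r)$ solve $u(x,p,r)=v$, and put $\sigma(x,v,r):=u_t(x,p(x,v,r),r)$, so that $Q(v,r)=\sigma(A,v,r)$. For $|v|\le S+1$, $\sigma$ is Lipschitz in $v$, with a constant $L$ independent of $(x,r)$. Moreover $J(z(v,r),r)=(v,0)$, and $z$ ranges over a compact subset of $\operatorname{int}Y$. By the inverse function theorem and compactness, there is thus a $\rho>0$ such that $Q(v,r)$ contains the closed $\rho$-ball about $0$ whenever $|v|\le S+1$. Neither $L$ nor $\rho$ depends on $K$, so we may fix $K\ge L/\rho$ large enough for Step 1.

Take $y=(x,p)\in Y_B$ and $r\in T$. Let $v:=u(y,r)$, $v':=v+\delta e^{-Kv}$ and $\theta:=K(v'-v)$. For $\delta$ small, uniformly in $(y,r)$, we have $|v'|\le S+1$ and $\theta\in(0,1)$. By Lemma~\ref{lem:corr}(b),
\[
J(F_\delta(y,r),r)=\big(v',(1-\theta)\sigma(x,v,r)\big).
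\]
The vector $b:=\sigma(x,v,r)-\sigma(x,v',r)$ has $|b|\le L\theta/K\le\rho\theta$. So by (C),
\[
(1-\theta)\sigma(x,v,r)=(1-\theta)\sigma(x,v',r)+\theta\,\frac{(1-\theta)b}{\theta}\in Q(v',r).
\]
Hence some $y'\in Y$ has $J(y',r)=J(F_\delta(y,r),r)$.

To identify $y'$, note that the map $(y,r)\mapsto(J(y,r),r)$ is continuous and injective on the compact set $\{|u|\le S+1\}\subseteq Y\times T$. Its inverse is therefore uniformly continuous, so $y'\to y$ uniformly as $\delta\to0$. The same is true of $F_\delta(y,r)$. By the inverse function theorem and compactness, $J(\cdot,r)$ is injective on a ball about $y$ whose radius is independent of $(y,r)$. Thus $F_\delta(y,r)=y'\in Y$ for small $\delta$.

\medskip\noindent\emph{Step 3: conclusion.}
Let $F^i:=F_\delta$, with $\delta$ a large enough fixed multiple of $\kappa$. Part (i) follows from Lemma~\ref{lem:corr}(a) and $v'>v$. Part (ii) is Lemma~\ref{lem:corr}(c) with $y'=f^i(t^i,t^{-i})$ and $y=f^i(r^i,t^{-i})$.
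\end{proof}

The consequence for a designer is immediate.

\begin{corollary}
Assume (T), (C) and (SC), let $f$ be bounded and weakly strategy-proof, and let $\Pi$ be a real function of mechanisms that is continuous in the uniform topology. Then there are $\kappa$-strongly strategy-proof mechanisms $f_\kappa$, which every type prefers to $f$, such that $\Pi(f_\kappa)\to\Pi(f)$ as $\kappa\to0$. If $\Pi$ is Lipschitz, then the difference is $O(\kappa)$.
\end{corollary}

\section{Joint feasibility constraints}\label{sec:joint}

Fix a non-empty $\mathcal X\subseteq\prod_iA^i$, and say that $(X,P)$ is \emph{feasible} iff $X$ maps into $\mathcal X$. Theorem~\ref{thm} keeps the allocations of a feasible mechanism within $O(\kappa)$ of $\mathcal X$. It therefore preserves feasibility if they are bounded away from the boundary of $\mathcal X$. The next two results need no such slack.

First let $A^i=T^i=[0,1]$, and assume no differentiability. Call a single agent's schedule $(X,P):[0,1]\to[0,1]\times\R$ \emph{truthful} iff no type gains by mimicking another. Consider two conditions.
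\begin{description}
\item[(SC1)] If $x<x'$, $t<t'$ and $u(x',p',t)\ge u(x,p,t)$, then $u(x',p',t')>u(x,p,t')$.
\item[(U)] If $(X,P)$ and $(X,P')$ are truthful and $P(0)=P'(0)$, then $P=P'$.
\end{description}
Every smooth payoff satisfies (U), whatever its income effects.\footnote{The indirect utility $V$ of a truthful schedule is Lipschitz, and satisfies $\dot V(t)=\sigma(X(t),V(t),t)$ a.e., with $\sigma$ as in Step 2 above. Since $\sigma$ is locally Lipschitz in $v$, Grönwall's inequality shows that $X$ and $V(0)$ determine $V$, and hence $P$.}

\begin{proposition}\label{prop:one}
Let $A^i=T^i=[0,1]$, and let each agent satisfy (SC1) and (U). Suppose that $\mathcal X$ is convex and that no coordinate is constant on it. Then every feasible, bounded and weakly strategy-proof mechanism is a uniform limit of feasible and strictly strategy-proof ones. If payoffs are quasi-linear, then boundedness is not needed.
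\end{proposition}

The condition on coordinates is necessary, since an agent with a fixed allocation cannot have strict incentives. Escudé and Sinander's assumptions imply joint continuity and (SC1), and (U) follows from the envelope formula. So Proposition~\ref{prop:one} contains their Proposition 1, and dispenses with both quasi-linearity and their equi-continuity hypothesis.

\begin{proof}
We need four facts about one agent's schedules $y=(X,P)$.

(1) \emph{If $y$ is truthful, then $X$ is weakly increasing. If $X$ is also strictly increasing, then all losses are positive.} The first claim is immediate from (SC1). For the second, take $s$ strictly between $r$ and $t$. Type $s$ weakly prefers $y(s)$ to $y(r)$, so type $t$ strictly does by (SC1). And $t$ weakly prefers $y(t)$ to $y(s)$.

(2) \emph{If $y$ is truthful and $|P(0)|\le B$, then $|P|\le B'$, where $B'$ depends only on $u$ and $B$.} This follows by compactness from $u(y(t),0)\le u(y(0),0)$ and $u(y(t),t)\ge u(y(0),t)$.

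(3) \emph{Every weakly increasing $X$ is part of a truthful schedule with any prescribed $P(0)$} (Nöldeke and Samuelson, 2018). Indeed, on a finite set of types containing $0$, choose payments that make each type indifferent to mimicking the next lower one. By (SC1), all incentive constraints within that set hold, and the bound in (2) applies. Compactness of $[-B',B']^{[0,1]}$ in the product topology yields a $P$ that meets all the constraints at once.

(4) \emph{If $(X_k,P_k)$ and $(X'_k,P'_k)$ are truthful, $P_k(0)=P'_k(0)\in[-B,B]$ and $\sup|X_k-X'_k|\to0$, then $\sup|P_k-P'_k|\to0$.} Suppose instead that $|P_k(t_k)-P'_k(t_k)|\ge\eps$ along a subsequence. By (2), the indirect utilities $V_k$ and $V'_k$ are maxima of functions from one bounded equi-continuous family. So we may assume that they converge uniformly, to $V$ and $V'$. A pointwise cluster point of $(X_k,P_k,X'_k,P'_k)$ consists of two truthful schedules with the same allocations, the same payment at $0$, and indirect utilities $V$ and $V'$. Thus $V=V'$ by (U). Along a further subsequence, $(t_k,X_k(t_k),P_k(t_k),P'_k(t_k))$ converges to some $(t,x,p,p')$ with $p\ne p'$. Then $u(x,p,t)=V(t)=u(x,p',t)$, which is absurd.

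Now let $(X,P)$ be the given mechanism. For each $j$, pick $a_j,b_j\in\mathcal X$ with $a_j^j<b_j^j$, and put
\[
X_\delta(t):=(1-\delta)X(t)+\frac{\delta}{n}\sum_{j=1}^n\big[(1-t^j)a_j+t^jb_j\big]\in\mathcal X .
\]
By (1), $X^i_\delta(\cdot,t^{-i})$ is strictly increasing. By (3), it has truthful payments with $P^i_\delta(0,t^{-i})=P^i(0,t^{-i})$. The resulting mechanism is strictly strategy-proof by (1), and converges uniformly to $(X,P)$ as $\delta\to0$ by (4). In the quasi-linear case, first subtract $P^i(0,t^{-i})$ from agent $i$'s payments, which makes them bounded by (2), and restore it at the end.
\end{proof}

The second result applies in any dimension and does not assume (C) or (SC). It covers auctions of $d$ divisible goods, where $\sum_ix^i\le(1,\dots,1)$.

\begin{proposition}\label{prop:near}
Let $\mathcal X$ be a convex body in $\R^{nd}$, and fix $B>0$. There is a $\nu>0$ with the following property. Suppose that each $u^i$ is smooth and within $\nu$ of $x\cdot t-p$ in the $C^3$ norm on $Y^i_B\times T^i$. Then for some $C$ and all small $\kappa>0$, every feasible, $B$-bounded and weakly strategy-proof mechanism is uniformly $C\kappa$-close to a feasible and $\kappa$-strongly strategy-proof one.
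\end{proposition}

\begin{proof}
Choose $\bar x\in\mathcal X$ and $\eta,\rho>0$ such that $\mathcal X$ contains the $2\rho$-ball about $\bar x+\eta t$ for every type profile $t$. Let
\[
w^i(v,t^i):=\bar x^i\cdot t^i+\tfrac12\eta|t^i|^2-v ,
\]
and write $\hat\xi^i$ for the allocation part of $\xi^i$. If $u^i=x\cdot t-p$, then $m_t=I$, $D^2H=\eta I$ and $x+\hat\xi^i(y,r)=\bar x^i+\eta r$. These three quantities depend continuously on $u^i$ in the $C^3$ norm. So for small $\nu$, Lemma~\ref{lem:corr} applies with $c=\eta/4$, and at any profiles $x$ of allocations and $t$ of reports, $x+\hat\xi$ is within $\rho$ of $\bar x+\eta t$. By Lemma~\ref{lem:corr}(a), the corrected allocation profile is
\[
(1-\delta)x+\delta\big(x+\hat\xi+o(1)\big).
\]
For small $\delta$, this lies in $\mathcal X$ whenever $x$ does. Conclude by Lemma~\ref{lem:corr}(a) and (c), with $\delta$ proportional to $\kappa$.
\end{proof}

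\begin{remark}
Under (T), (C) and (SC) alone, convex constraints cannot always be met exactly. Take one agent, $T=\mathcal X=[0,1]^2$ and $u=t\cdot\phi(x)-p$, where $\phi(x)=(x_1,x_2+\omega(x_1))$. Here $\omega$ is a polynomial with $\omega(0)=0$, $\omega(1)=-1$ and $\omega'(0),\omega'(1)>0$. The three conditions hold if $A$ is the pre-image under $\phi$ of a large disc.

Offer $(0,0)$ for free and $(1,1)$ at price $1/2$. Any feasible mechanism close enough to this one has $\phi_2(X(t))\ge0$ when $t_1<1/2$, and $\phi_2(X(t))\le0$ when $t_1>1/2$. If it is weakly strategy-proof, then $\phi(X(t))$ is a subgradient of its continuous indirect utility $V$. So $V$ weakly increases in $t_2$ to the left of the line $t_1=1/2$, weakly decreases in $t_2$ to the right, and is constant on the line. Thus $\phi_2(X(\frac12,\frac12))=0$, and every type on the line can report $(\frac12,\frac12)$ at no loss.
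\end{remark}

\section{Single-crossing cannot be dropped}\label{sec:limits}

One might hope that single-crossing good by good would suffice when payoffs are additively separable. It does not.

\begin{proposition}\label{prop:counter}
There is a $C^\infty$ function $\gamma(s,\tau)$, with $\gamma_s>0$ and $\gamma_{s\tau}>0$ on $[0,1]^2$, such that the following holds for one agent with $A=T=[0,1]^3$ and
\[
u(x,p,t)=\sum_{l=1}^3\gamma(x_l,t_l)-p .
\]
Conditions (T) and (C) are satisfied. But for some posted price for the bundle $(1,1,1)$ and some $\eps>0$, no strictly strategy-proof mechanism is uniformly $\eps$-close to the posted-price mechanism, however the latter breaks ties.
\end{proposition}

\begin{proof}
Let $\alpha(\tau):=16^\tau$ and $\beta(\tau):=17-16^{1-\tau}$. Define $\gamma$ by $\gamma(0,\tau)=0$ and
\[
\gamma_s(s,\tau)=(1-s)^2\alpha(\tau)+2s(1-s)\big[48\tau+3-\alpha(\tau)-\beta(\tau)\big]+s^2\beta(\tau).
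\]
The functions $\alpha$ and $\beta$ and the bracket all equal $1$ at $\tau=0$. They have positive derivatives on $[0,1]$, since $\alpha'+\beta'\le17\log16<48$. So $\gamma_s,\gamma_{s\tau}>0$. This gives (T), and also (C) because $Q(v,t)$ is a box. The function $g(x,t):=\sum_l\gamma(x_l,t_l)$ is weakly increasing in $t$.

Since $\gamma(1,\tau)=16\tau+1$, at price $27$ the bundle is bought if $\sum_lt_l>3/2$ and refused if $\sum_lt_l<3/2$. Consider six indifferent types. Type $a_l$ has $l$th coordinate $1$ and the others $1/4$. Type $b_l$ has $l$th coordinate $0$ and the others $3/4$. For $\{j,k,l\}=\{1,2,3\}$, let
\begin{align*}
\Delta_l(x)&:=\tfrac12\big[g(x,a_j)+g(x,a_k)\big]-g(x,b_l),\\
\Gamma_l(x)&:=\tfrac12\big[g(x,b_j)+g(x,b_k)\big]-g(x,a_l).
\end{align*}
At $\tau=0,\frac14,\frac34,1$, the function $\alpha$ takes the values $1,2,8,16$, and $\beta$ takes the values $1,9,15,16$. Hence $\Delta_l$ vanishes at $x=0$ with gradient $(1,1,1)$, and $\Gamma_l$ vanishes at $x=(1,1,1)$ with gradient $-(1,1,1)$. Choose $\eps>0$ such that each $\Delta_l$ is positive on $[0,\eps]^3\setminus\{0\}$ and each $\Gamma_l$ is non-negative on $[1-\eps,1]^3$.

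Take a weakly strategy-proof mechanism uniformly $\eps$-close to the posted price, and let $V$ be its indirect utility, which is continuous. Type $b_l$ is a limit of types who refuse the bundle. A cluster point $x^{(l)}\in[0,\eps]^3$ of their allocations satisfies
\begin{equation}\label{eq:support}
V(t)-V(b_l)\ge g(x^{(l)},t)-g(x^{(l)},b_l)\quad\text{for all }t .
\end{equation}
Therefore
\[
\tfrac12\big[V(a_j)+V(a_k)\big]-V(b_l)\ge\Delta_l(x^{(l)})\ge0 .
\]
Type $a_l$ is a limit of types who buy, so the same argument with $\Gamma_l$ gives
\[
\tfrac12\big[V(b_j)+V(b_k)\big]-V(a_l)\ge0 .
\]
The six left-hand sides sum to zero, so each is zero. Hence $x^{(1)}=0$, and \eqref{eq:support} yields $V(0)\ge V(b_1)$. Since $g$ is weakly increasing in $t$, type $b_1$ obtains at least $V(0)$ by reporting $0$. She thus loses nothing by this lie.
\end{proof}

What fails here is \emph{uniform} approximation. The twist condition is enough for a weaker kind.

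\begin{proposition}\label{prop:ae}
Let there be one agent, with $A$ convex, and assume (T). Then every weakly strategy-proof mechanism is an almost-everywhere limit of strictly strategy-proof ones.
\end{proposition}

\begin{proof}
Let $M$ be the closure of the range of the given mechanism $f$. It is compact, by the argument for fact (2) above. Fix a closed ball $D\subseteq Y$ of positive radius. Let $f_\delta(t)$ be a favourite outcome of type $t$ in the compact menu $(1-\delta)M+\delta D\subseteq Y$.

This menu is a union of balls. If $y$ is a favourite of both $t$ and $r$, then both types maximise at $y$ over one such ball. Their non-zero payoff gradients are then positive multiples of its outward normal at $y$. So $m(y,t)=m(y,r)$, whence $t=r$. Thus $f_\delta$ is strictly strategy-proof.

As $\delta\to0$, each cluster point of $f_\delta(t)$ maximises $u(\cdot,t)$ on $M$, as does $f(t)$. The function $V(t):=\max_{y\in M}u(y,t)$ is Lipschitz, hence differentiable at almost every interior $t$. At such a $t$, every maximiser $y$ has $J(y,t)=(V(t),\nabla V(t))$, so the maximiser is unique by (T).
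\end{proof}

\section{Related literature}

The closest paper is Escudé and Sinander (2020), who posed the question and answered it for one-dimensional quasi-linear preferences. The averaging in Proposition~\ref{prop:one} is their idea. Bergemann and Morris (2009) had earlier approximated an efficient auction by one with strict ex-post incentives. The implementability of monotone rules with income effects is due to Nöldeke and Samuelson (2018); see also Tian and Hu (2024).

If lotteries over outcomes are available and agents maximise expected utility, then one can simply run a strict mechanism with small probability. Versions of this device appear in Abreu and Matsushima (1992), in Nissim, Smorodinsky and Tennenholtz (2012), and in Fiat, Karlin, Koutsoupias and Vidali (2013), from whom I take the notion of a quadratic penalty. Without lotteries, one can average indirect utilities when these form a convex set, a property characterised by Figalli, Kim and McCann (2011) and McCann and Zhang (2019). Theorem~\ref{thm} requires neither lotteries nor that property.

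My tools come largely from optimal transport. The hypothesis of Lemma~\ref{lem:corr} is a global relative of the barrier condition of Trudinger and Wang (2009). The exponential is modelled on the barriers that Jiang, Trudinger and Yang (2014) and Jiang and Trudinger (2014) use to estimate smooth solutions of Monge--Ampère-type equations. The latter paper also has a local construction akin to the menu in Lemma~\ref{lem:units}. The differential inequality behind Lemma~\ref{lem:sc} is standard (Villani, 2009, chapter 12), and adding a ball, as in Proposition~\ref{prop:ae}, is a classical way of smoothing a set. Gallouët, Mérigot and Thibert (2022) give a differential criterion for a $C^2$ potential to satisfy the analogue of strong strategy-proofness. Theorem~\ref{thm} differs from this work in treating arbitrary non-smooth indirect utilities while controlling the outcome of every type.

\section*{Appendix: proofs of the lemmata}

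\begin{proof}[Proof of Lemma~\ref{lem:corr}]
By the definition of $\xi$, property (b) is the equation
\[
J(F_\delta,r)=J(y,r)+\delta J_y(y,r)\xi(y,r).
\]
By the inverse function theorem and compactness of $Y_B\times T$, it has a unique solution $F_\delta$ near $y$ for all small $\delta$, uniformly in $(y,r)$. The solution and its $\delta$-derivative
\[
\dot F_\delta=J_y(F_\delta,r)^{-1}J_y(y,r)\xi(y,r)
\]
are continuous in $(\delta,y,r)$, with $F_0=y$ and $\dot F_0=\xi$. This gives (a) and (b).

Let $H_\delta(t):=w(u(y,t),t)-u_y(F_\delta,t)\cdot\dot F_\delta$, so that $H_0=H$. Differentiating (b) in $\delta$ shows that $H_\delta$ and its gradient vanish at $r$. Since $u$ is $C^3$, the Hessian of $H_\delta-H_0$ tends to zero uniformly in $(y,r,t)$. As $T$ is convex, Taylor's theorem gives $H_\delta(t)\ge\frac12c|t-r|^2$ for all small $\delta$. Integrating from $0$ to $\delta$,
\[
u(y,t)+\delta w(u(y,t),t)-u(F_\delta(y,r),t)\ge\tfrac12c\delta|t-r|^2 .
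\]
For small $\delta$, the map $v\mapsto v+\delta w(v,t)$ is increasing on an interval containing $u(Y_B\times T)$, for every $t$. So if $u(y',t)\ge u(y,t)$, then by (b),
\[
u(F_\delta(y',t),t)=u(y',t)+\delta w(u(y',t),t)\ge u(y,t)+\delta w(u(y,t),t).
\]
The last two displays yield (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:units}]
Fix $\bar x\in\operatorname{int}A$, and choose $S>0$ such that
\[
u(\bar x,S,t)<u(y,t)<u(\bar x,-S,t)\quad\text{on }Y_B\times T .
\]
Let $R$ exceed $|m(\bar x,-s,t)|$ for all $|s|\le S+2$ and $t\in T$. For such $s$ and small $\eta>0$, consider the menu of outcomes
\[
y(a,s):=\big(\bar x+\eta a,\ -s+\tfrac12\eta|a|^2\big)\in\operatorname{int}Y,\qquad a\in\R^d,\ |a|\le R .
\]
The function $a\mapsto u(y(a,s),t)/\eta$ has gradient $-u_p\,(m-a)$ and Hessian $u_pI+O(\eta)$, where $u_p$ and $m$ are evaluated at $(y(a,s),t)$. So for small $\eta$ it is strongly concave, uniformly in $(s,t)$, and its gradient points inward on $|a|=R$. Its maximiser $a(s,t)$ is therefore interior and solves $a=m(y(a,s),t)$. It is $C^2$ by the implicit function theorem.

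Put $z(s,t):=y(a(s,t),s)$ and $W^0(s,t):=u(z(s,t),t)$. The first-order condition gives
\[
W^0_s=-u_p(z(s,t),t)\quad\text{and}\quad W^0_t=u_t(z(s,t),t),
\]
so $W^0$ is $C^3$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-S-1,S+1]$ and has support in $(-S-2,S+2)$. Define
\[
W(s,t):=\chi(s)W^0(s,t)+(1-\chi(s))\,u(\bar x,-s,t).
\]
Since $W^0(s,t)-u(\bar x,-s,t)=O(\eta)$, we may fix $\eta$ so small that $W_s>0$ and that $W(-S,t)<u(y,t)<W(S,t)$ on $Y_B\times T$. Clearly $W(\cdot,t)$ is onto $\R$. So $U$ is well defined and smooth, with $|U|\le S$ on $Y_B\times T$. For $|s|\le S+1$ we have $U(z(s,r),r)=s$, and $U_t=(u_t-W_t)/W_s$ vanishes at $(z(s,r),r)$.

It remains to prove the inequality. Below, $c_1,c_2,C_2$ are positive constants. By strong concavity,
\[
W(s,t)-u(z(s,r),t)\ge c_1|a(s,t)-a(s,r)|^2 .
\]
By (T) and compactness, $|m(y,t)-m(y,r)|\ge c_2|t-r|$ for all $y$ in the range of $z$. Since $a(s,t)=m(z(s,t),t)$, it follows that
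\begin{align*}
c_2|t-r|&\le|m(z(s,r),t)-m(z(s,t),t)|+|a(s,t)-a(s,r)|\\
&\le C_2|a(s,t)-a(s,r)| .
\end{align*}
Thus $W(s,t)-W\big(U(z(s,r),t),t\big)\ge c_1(c_2/C_2)^2|t-r|^2$. As $W_s$ is positive and bounded on compact sets, $s-U(z(s,r),t)\ge c|t-r|^2$ for some $c>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
Write $y=(x,p)$ and $z=(x',p')$. If $x'=x$, then $z=y$ and $\zeta=0$, and there is nothing to prove. So let $x'\neq x$.

Relabel types by $q=m(y,t)$, and let $q_0$ be the label of $r$. By (T), this is a $C^2$ change of coordinates near $T$. The set $N$ of labels is a convex body, by (SC) applied to the pair $(y,y)$. Neither claim is affected by relabelling; for (b), this is because $h-\ell$ has zero gradient at $r$.

Let $\pi(q)$ be the price at which type $q$ is indifferent between $x'$ and the outcome $y$, so that $u(x',\pi(q),t)=u(y,t)$ and $\pi(q_0)=p'$. The function $\pi$ is $C^2$. It is quasi-convex on $N$ by (SC), since $\pi(q)\le b$ iff type $q$ weakly prefers $y$ to $(x',b)$. Its gradient never vanishes on $N$. For otherwise, differentiating the indifference equation would give $J((x',\pi(q)),t)=J(y,t)$, contrary to (T).

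At an interior point of $N$,
\begin{equation}\label{eq:qc}
\nabla\pi\cdot e=0\quad\text{implies}\quad D^2\pi[e,e]\ge0 ,
\end{equation}
since otherwise $\pi$ would have a strict local maximum along a line. As $\nabla\pi$ is continuous and non-zero, \eqref{eq:qc} extends to all of $N$. Splitting an arbitrary $e$ into components parallel and orthogonal to $\nabla\pi$ then gives
\[
D^2\pi[e,e]\ge-C_3|e|\,|\nabla\pi\cdot e|\quad\text{on }N
\]
for a constant $C_3$. So for $q\in N$, the function $k(s):=\pi(q_0+s(q-q_0))$ satisfies $k''\ge-C_4|k'|$ on $[0,1]$ for a constant $C_4$. Wherever $k'<0$, the function $\exp(-C_4s)k'(s)$ is therefore weakly increasing. Hence $k'(0)\ge0$ implies $k'\ge0$ throughout. In other words,
\begin{equation}\label{eq:pc}
\pi(q)<\pi(q_0)\quad\text{implies}\quad\nabla\pi(q_0)\cdot(q-q_0)<0 .
\end{equation}

Now write $\zeta=(\zeta_1,\zeta_2)\in\R^d\times\R$. We have $\ell=\alpha\lambda$ and $h=\beta\,(\pi-p')$, where $\lambda(q):=q\cdot\zeta_1-\zeta_2$ is affine and
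\[
\alpha:=-u_p(y,t),\qquad\beta:=-\int_0^1u_p\big(x',p'+s(\pi-p'),t\big)\,\mathrm ds
\]
are positive $C^2$ functions of $q$. At $q_0$, we have $\lambda=0$ and $\alpha\nabla\lambda=\beta\nabla\pi$. So $\lambda(q)$ is a positive multiple of $\nabla\pi(q_0)\cdot(q-q_0)$, and (a) follows from \eqref{eq:pc}.

If $\nabla h(q_0)\cdot e=0$, then $\nabla\pi(q_0)\cdot e=\nabla\lambda\cdot e=0$. At $q_0$, the product rule then gives $D^2\ell[e,e]=0$ and $D^2h[e,e]=\beta D^2\pi[e,e]$. So (b) follows from \eqref{eq:qc}.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abreu, D. and Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: complete information. \emph{Econometrica} 60, 993--1008.

Bergemann, D. and Morris, S. (2009). Robust implementation in direct mechanisms. \emph{Review of Economic Studies} 76, 1175--1204.

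Escudé, M. and Sinander, L. (2020). Strictly strategy-proof auctions. \emph{Mathematical Social Sciences} 107, 13--16. arXiv:1807.11864.

Fiat, A., Karlin, A., Koutsoupias, E. and Vidali, A. (2013). Approaching utopia: strong truthfulness and externality-resistant mechanisms. \emph{Proceedings of ITCS 2013}, 221--230.

Figalli, A., Kim, Y.-H. and McCann, R. J. (2011). When is multidimensional screening a convex program? \emph{Journal of Economic Theory} 146, 454--478.

Gallouët, A., Mérigot, Q. and Thibert, B. (2022). Strong c-concavity and stability in optimal transport. arXiv:2207.11042.

Jiang, F. and Trudinger, N. S. (2014). On Pogorelov estimates in optimal transportation and geometric optics. \emph{Bulletin of Mathematical Sciences} 4, 407--431.

Jiang, F., Trudinger, N. S. and Yang, X.-P. (2014). On the Dirichlet problem for Monge--Ampère type equations. \emph{Calculus of Variations and Partial Differential Equations} 49, 1223--1236.

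Kim, Y.-H. and McCann, R. J. (2010). Continuity, curvature, and the general covariance of optimal transportation. \emph{Journal of the European Mathematical Society} 12, 1009--1040.

Loeper, G. (2009). On the regularity of solutions of optimal transportation problems. \emph{Acta Mathematica} 202, 241--283.

Ma, X.-N., Trudinger, N. S. and Wang, X.-J. (2005). Regularity of potential functions of the optimal transportation problem. \emph{Archive for Rational Mechanics and Analysis} 177, 151--183.

McCann, R. J. and Zhang, K. S. (2019). On concavity of the monopolist's problem facing consumers with nonlinear price preferences. \emph{Communications on Pure and Applied Mathematics} 72, 1386--1423.

Nissim, K., Smorodinsky, R. and Tennenholtz, M. (2012). Approximately optimal mechanism design via differential privacy. \emph{Proceedings of ITCS 2012}, 203--213.

Nöldeke, G. and Samuelson, L. (2018). The implementation duality. \emph{Econometrica} 86, 1283--1324.

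Tian, J. and Hu, J. (2024). (Strong) implementability with transfer. Working paper.

Trudinger, N. S. and Wang, X.-J. (2009). On the second boundary value problem for Monge--Ampère type equations and optimal transportation. \emph{Annali della Scuola Normale Superiore di Pisa, Classe di Scienze} 8, 143--174.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\endgroup
\end{document}
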